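# On the optimal Heisenberg inequality for escort distributions of isotropic states in high dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask what remains of Heisenberg's inequality when the position and momentum variances are computed with escort distributions of orders $p/2$ and $q/2$, and no other quantity enters. We consider isotropic states on $\mathbb R^n$: pure or mixed states with radial densities, or arbitrary states after averaging over directions. For these states we find the best constant to leading order as $n\to\infty$, for all $p,q>0$. If an order exceeds one, the constant vanishes for large $n$. Otherwise it is $c(p,q)\,n+O(n^{1/3}\ln n)$, where $c(p,q)$ is an explicit quotient of Gamma functions. When both orders are below one, $c(p,q)$ lies strictly between Heisenberg's constant and the Gaussian value, and we also obtain asymptotically sharp Shannon and Rényi uncertainty relations for isotropic states. When one order equals one and the other is smaller, isotropy is not needed, and the constant is given by a Bessel zero up to $O(\ln n)$.

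## 1. Introduction

The Gaussian wave function is extremal both in Heisenberg's inequality [2] and in its entropic strengthening [3, 4]. With $\hat\psi(\xi)=\int\psi(x)e^{-2\pi i x\cdot\xi}\,dx$, the first of these reads $E[|x|^2]^{1/2}E[|\xi|^2]^{1/2}\ge n/4\pi$. We will see that the Gaussian loses this role when the means are replaced by escort means of order less than one.

The escort distribution of order $r$ of a density $\rho$ is $\rho_r=\rho^r/M_r[\rho]$, where $M_r[\rho]=\int\rho^r$ is assumed finite. Its expectation is denoted by $E_r$. Such means are a basic tool of nonextensive thermostatistics [5]. Bercher [1] deduced uncertainty relations for them from his generalized Cramér–Rao inequalities, including relations with an escort distribution on each side.

These relations also contain factors $M_r$, which depend on the state, so they do not bound one spread in terms of the other. A version without these factors is stated at the end of section 5 of the arXiv text of [1]. It carries different powers of the two spreads, and a dilation shows that it cannot hold. We are thus led to the dilation invariant question: **how small can the product**

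$$
\Delta_{p,q}=E_{p/2}\big[|x|^2\big]^{1/2}\,E_{q/2}\big[|\xi|^2\big]^{1/2}
$$

**be?**

In the literature, moments of $|\psi|^p$ and $|\hat\psi|^q$ occur in the inequalities of Cowling and Price [6] and of Wigderson and Wigderson [7], with other normalizations and without optimal constants. For $p,q\le2$, classical results give

$$
\frac{n}{4\pi}\le\inf\Delta_{p,q}\le\frac{n}{2\pi\sqrt{pq}}.\tag{1}
$$

The upper bound is the Gaussian value. The lower bound follows from [3, 4], because an escort of order at most one has at least the Shannon entropy of the original density. For $p=q=1$, the study of positive definite densities shows that Gaussians are not optimal [8].

We close the gap in (1), to leading order in $n$, for isotropic states. Let $\psi\in L^2(\mathbb R^n;\mathcal K)$ be nonzero, where $\mathcal K$ is a separable Hilbert space; this includes mixed states, by purification. An *isotropic state* is the pair of densities $\rho,\hat\rho$ obtained by averaging $\|\psi\|^2$ and $\|\hat\psi\|^2$ over spheres centred at the origin, and normalizing. Nothing is averaged if the two densities are already radial. Let $\mathcal C_n(p,q)$ be the infimum of $\Delta_{p,q}$ over the isotropic states whose two escorts exist and have finite second moments.

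In section 3 we show that, for $0<p,q\le2$,

$$
\mathcal C_n(p,q)=c(p,q)\,n+O(n^{1/3}\ln n),\tag{2}
$$

where $c(2,2)=1/4\pi$ and otherwise

$$
c(p,q)=\frac w\pi\,R\Big(\frac1{2wp}\Big)R\Big(\frac1{2wq}\Big),\qquad w=\frac1p+\frac1q-1,\qquad R(s)=\frac{\Gamma(s+\frac12)}{\Gamma(s)}.\tag{3}
$$

For instance, $c(p,2)=1/4\pi$, $c(\frac32,\frac32)=1/12$ and $c(1,1)=1/\pi^2$. For $p,q<2$, neither bound in (1) has the right slope for isotropic states, and the same constant governs moments of all positive orders. For $p<2=q$, which pairs an escort mean with an ordinary momentum mean as in the last corollary of [1], we obtain a finer result without isotropy. Finally, $\mathcal C_n(p,q)=0$ when $\max(p,q)>2+4/n$.

The closest earlier work is OpenAI's determination of the asymptotic sign uncertainty radius $\sqrt n/\pi$ [9]. It rests on an estimate for the $L^1$ mass of radial Fourier eigenfunctions in a ball, which is in substance our lower bound for radial functions and $p=q=1$. We take from [9] the strategy of applying a maximum principle in a strip to the Mellin transform. Three further ingredients lead to (2):

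- an explicit solution of the extremal problem in any strip, which gives both bounds;
- a contraction which treats all angular momenta of one parity together;
- a self-improving estimate which reaches exponents below one, where the $L^p$ quasi-norm does not control the Mellin transform.

In section 4 we derive asymptotically sharp entropic relations for isotropic states and $p,q<2$. One concerns Rényi entropies with non-conjugate indices, for which the question of the sharp bound was raised in [10, 11]. Edwin [12] has recently studied the ratio $\|\psi\|_2^2/(\|\psi\|_1\|\hat\psi\|_1)$ and its radial version, and has suggested entropic $L^p$ uncertainty principles. This ratio corresponds to $p=q=1$ in our Rényi relation, and we claim no priority for that case.

The tools are gathered in section 2. Throughout, $C$ and the constants in $O(\cdot)$ are independent of $n$ and of the state, and $n$ is assumed larger than a constant of the same kind.

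## 2. Preliminary results

Let $\mathcal H=L^2(S^{n-1};\mathcal K)=\bigoplus_k\mathcal H_k$, where $\mathcal H_k$ consists of the spherical harmonics of degree $k$. To $\psi$ we attach two functions in $L^2(\mathbb R;\mathcal H)$ and their transforms:

$$
u(s)=e^{ns/2}\psi(e^s\,\cdot),\quad v(s)=e^{ns/2}\hat\psi(e^s\,\cdot),\quad U(z)=\int e^{zs}u(s)\,ds,\quad V(z)=\int e^{zs}v(s)\,ds.
$$

On the imaginary axis, $U$ and $V$ are defined in the $L^2$ sense. We write $U_k,V_k$ for their components in $\mathcal H_k$, and put $\Gamma_d(z)=\pi^{-z/2}\Gamma\big(\frac{d+z}2\big)$. The first lemma is classical.

**Lemma 1.** *The Fourier transform is characterized by the relations*

$$
\frac{U_k(z)}{\Gamma_{n/2+k}(z)}=i^k\,\frac{V_k(-z)}{\Gamma_{n/2+k}(-z)}\qquad\text{for a.e. }z\in i\mathbb R\text{ and all }k\ge0.\tag{4}
$$

*Proof.* These relations define a unitary map $u\mapsto v$. It therefore suffices to check them on the functions $|x|^kY(x/|x|)e^{-\pi\tau|x|^2}$, with $Y\in\mathcal H_k$ and $\tau>0$, whose span is dense. Put $d=n/2+k$. By the Hecke–Bochner formula [13, chapter IV], the Fourier transform of such a function is $(-i)^k\tau^{-d}|\xi|^kY(\xi/|\xi|)e^{-\pi|\xi|^2/\tau}$. Both sides of (4) then equal $\frac12\pi^{-d/2}\tau^{-(d+z)/2}Y$. ∎

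We now construct solutions of (4) with constant modulus on prescribed vertical lines. In the rest of this section, $(a,b)$ lies in a compact set $\mathcal Q\subset(0,\infty)^2$, and constants depend only on $\mathcal Q$. Let $w=a+b$, $\varepsilon\in\{0,1\}$ and $d=n/2+\varepsilon$. Set

$$
\omega(t)=\frac{(2t/n)\,e^{-\varepsilon t/n}}{1-e^{-2t/n}},\qquad m(t)=\omega(t)\,\frac{e^{-t/2}\sinh bt}{t^2\sinh wt},\qquad\varphi(t)=\sinh t-t.
$$

For a real number $\ell$, define

$$
F(z)=\exp\Big(\ell\,(z-na)+n\int_0^\infty\varphi\big((a-z/n)t\big)\,m(t)\,dt\Big).
$$

We define $\tilde m$ and $\tilde F$ by exchanging $a$ and $b$, with a second real number $\tilde\ell$ in place of $\ell$.

We have $|\omega(t)-1|\le2t/n$, $\omega(t)\ge e^{-t/n}$ and $\frac bwe^{-at}\le\frac{\sinh bt}{\sinh wt}\le e^{-at}$. Therefore

$$
\frac bw\,\frac{e^{-(1+a)t}}{t^2}\le m(t)\le(1+t)\,\frac{e^{-(1/2+a)t}}{t^2},\tag{5}
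$$

and $F$ is holomorphic and zero-free for $-n/2<\operatorname{Re}z<2na+n/2$.

**Lemma 2.** *There is a unique pair $(\ell,\tilde\ell)$ such that*

$$
\frac{F(z)}{\Gamma_d(z)}=\frac{\tilde F(-z)}{\Gamma_d(-z)}\qquad\text{for }|\operatorname{Re}z|<n/2.\tag{6}
$$

*With this choice, the following statements and their analogues for $\tilde F$ hold.*

*(a) The numbers $\ell,\tilde\ell$ are $O(\ln n)$, and they change by $O(1/n)$ when $\varepsilon$ is changed. Moreover*

$$
\ell+\tilde\ell=\ln\frac n{4\pi}+J(a,b)+O(1/n),\qquad J(a,b)=\int_0^\infty\frac{(1-e^{-at})(1-e^{-bt})}{1+e^{-wt}}\,\frac{e^{-t/2}}t\,dt.
$$

*(b) For $-na\le x\le n^{2/3}$ and real $y$, we have $|F(na+x+iy)|=F(na+x)\,e^{x\Xi}$, where*

$$
C^{-1}\ln(1+y^2/n^2)\le\Xi\le C|y|/n.
$$

*In particular, $|F|=1$ on the line $\operatorname{Re}z=na$.*

*(c) If $|x|\le n^{2/3}$, then also $\Xi\le C\ln(1+y^2/n^2)$ and $\ln F(na+x)=\ell x+O(1)$.*

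*Proof.* Let $\Psi=\Gamma'/\Gamma$. The formula $\Psi'(z)=\int_0^\infty te^{-zt}(1-e^{-t})^{-1}dt$ gives

$$
(\ln\Gamma_d)''(z)=\frac1{2n}\int_0^\infty\omega(t)\,e^{-t/2}e^{-zt/n}\,dt.
$$

We also have

$$
\sinh bt\,\sinh(a-\zeta)t-\sinh at\,\sinh(b+\zeta)t=-\sinh wt\,\sinh\zeta t.
$$

Hence $\ln F(z)-\ln\tilde F(-z)$ and $\ln\Gamma_d(z)-\ln\Gamma_d(-z)$ have the same second derivative, namely $-\frac1n\int\omega(t)e^{-t/2}\sinh(zt/n)\,dt$. So (6) holds exactly when their first derivatives and their values agree at $0$. These two conditions read

$$
\ell+\tilde\ell=\Psi(d/2)-\ln\pi+\int_0^\infty\omega(t)\Big(1-\frac{\sinh at+\sinh bt}{\sinh wt}\Big)\frac{e^{-t/2}}t\,dt,\tag{7}
$$

$$
a\ell-b\tilde\ell=\int_0^\infty\big(\varphi(at)\,m(t)-\varphi(bt)\,\tilde m(t)\big)\,dt.
$$

This linear system has a unique solution. Replacing $\omega$ by $1$ changes the integrals by $O(1/n)$, and $\Psi(d/2)=\ln(n/4)+O(1/n)$. The bracket in (7) equals $(1-e^{-at})(1-e^{-bt})/(1+e^{-wt})$. This proves (a).

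Taking real parts in the definition of $\ln F$, we get $\ln F(na+x)=\ell x-n\int\varphi(xt/n)\,m(t)\,dt$, and the identity in (b) with

$$
\Xi=\int_0^\infty\frac{\sinh(xt/n)}{x/n}\,\big(1-\cos(yt/n)\big)\,m(t)\,dt.
$$

The fraction lies between $t$ and $te^{|x|t/n}$. The lower bound for $\Xi$ follows from (5) and

$$
\int_0^\infty e^{-\lambda t}(1-\cos\eta t)\,\frac{dt}t=\frac12\ln\Big(1+\frac{\eta^2}{\lambda^2}\Big).
$$

The upper bound in (b) follows from (5) and $1-\cos\eta\le|\eta|$.

If $|x|\le n^{2/3}$, then $e^{|x|t/n}\le e^{t/4}$, and the same integral gives the upper bound in (c). In this range we also have $n|\varphi(xt/n)|\le t^3e^{t/4}$, which gives the last assertion. ∎

When needed, we write $F_0,F_1$ for the functions attached to $\varepsilon=0,1$. Without a subscript, $F$ and $\ell$ will refer to $\varepsilon=0$. The next lemma shows that $F_0$ and $F_1$ dominate every solution of (4).

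**Lemma 3.** *Suppose that $\int e^{nas}\|u(s)\|\,ds\le L$ and $\int e^{nbs}\|v(s)\|\,ds\le L$. Then*

$$
\|U(z)\|\le L\big(|F_0(z)|+|F_1(z)|\big)\tag{8}
$$

*for $0<\operatorname{Re}z\le na$, and almost everywhere on the imaginary axis. Furthermore, there is $h_0\ge1$, depending only on $\mathcal Q$, such that for $h_0\le h\le n^{2/3}$ and almost every $s$,*

$$
e^{nas}\|u(s)\|\le CnL\,e^{h(s-\ell)},\qquad e^{nbs}\|v(s)\|\le CnL\,e^{h(s-\tilde\ell)}.\tag{9}
$$

*Proof.* Taking the even or the odd part of $\psi$ does not increase $\|u(s)\|$ or $\|v(s)\|$. So for (8) it suffices to show that $\|U\|\le L|F_\varepsilon|$ when $\psi$ has parity $\varepsilon$.

Let $T(z)$ act on $\mathcal H_k$, for $k=\varepsilon+2j$, as multiplication by

$$
i^k\prod_{r=0}^{j-1}\frac{d+2r+z}{d+2r-z}.
$$

For $\operatorname{Re}z\le0$, every factor has modulus at most one. Thus $T(z)$ is a contraction, which is strongly continuous in this half-plane and holomorphic in its interior. Define

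$$
Q(z)=\frac{U(z)}{F_\varepsilon(z)}\quad(0<\operatorname{Re}z\le na),\qquad Q(z)=\frac{T(z)V(-z)}{\tilde F_\varepsilon(-z)}\quad(-nb\le\operatorname{Re}z<0).
$$

Splitting the integrals for $U$ and $V$ at $s=0$, we see that both expressions converge in $L^2_{\rm loc}$ as $\operatorname{Re}z\to0$. By (4) and (6), the two limits coincide. By Morera's theorem, $Q$ is holomorphic in the whole open strip. It is continuous up to the two boundary lines, where $\|Q\|\le L$.

The same splitting and the Cauchy–Schwarz inequality give $\|U(x+iy)\|\le L+(2x)^{-1/2}\|u\|_2$ for $0<x\le na$, and likewise for $V$. By Lemma 2(b),

$$
\|Q(x+iy)\|\le A\,(1+|x|^{-1/2})\,e^{C|y|},
$$

where $A$ may depend on $\psi$ and $n$. Averaging over unit discs removes the integrable singularity at $x=0$. The Phragmén–Lindelöf principle now gives $\|Q\|\le L$ throughout the strip, and (8) follows.

By Lemma 2, if $h_0$ is large enough and $h_0\le h\le n^{2/3}$, then

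$$
|F_\varepsilon(na-h+iy)|\le\frac{Ce^{-h\ell}}{1+y^2/n^2}\qquad\text{for both values of }\varepsilon.
$$

Fourier inversion on the line $\operatorname{Re}z=na-h$ gives the first inequality in (9). The second follows on exchanging $\psi$ and $\hat\psi$. ∎

## 3. The escort Heisenberg inequality

We first treat two orders below one, by proving a lower bound and then constructing wave functions which nearly attain it. The other orders are considered afterwards.

### 3.1. The main inequality

Fix $0<p,q<2$. Constants may now depend on $p$ and $q$. Put

$$
a=\frac1p-\frac12,\qquad b=\frac1q-\frac12,\qquad f(s)=e^{nas}\|u(s)\|,\qquad\tilde f(s)=e^{nbs}\|v(s)\|.
$$

Then $w=a+b$ agrees with (3). In polar coordinates, we find that under the escort $\rho_{p/2}$ the variable $s=\ln|x|$ has density $f^p/\int f^p$. The same holds for $\ln|\xi|$, with $\tilde f$ and $q$.

The constant (3) is related to Lemma 2 by

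$$
c(p,q)=\frac{e^{J(a,b)}}{4\pi}.\tag{10}
$$

Indeed, differentiation in $\mu$ and the formula $\int_0^\infty\frac{e^{-\mu t}}{1+e^{-t}}dt=\frac12\big[\Psi(\frac{\mu+1}2)-\Psi(\frac\mu2)\big]$ give

$$
\int_0^\infty\frac{e^{-\lambda t}-e^{-\mu t}}{t\,(1+e^{-wt})}\,dt=\ln\frac{R(\mu/2w)}{R(\lambda/2w)}.
$$

We add the cases $(\lambda,\mu)=(\frac12,\frac1p)$ and $(\frac12+w,\frac1q)$, and use $R(s)R(s+\frac12)=s$ to obtain (10). Since $J>0$, and $R(s)<\sqrt s$ by the log-convexity of $\Gamma$, we have

$$
\frac1{4\pi}<c(p,q)<\frac1{2\pi\sqrt{pq}}.
$$

**Theorem 1.** *Let $0<p,q<2$ and let $n$ be large enough. For every isotropic state whose two escorts exist, there are radii $r,\tilde r$ with $r\tilde r\ge c(p,q)\,n-C$ such that, under the escort distributions and for all $\tau\ge0$,*

$$
\Pr\big(|x|\le re^{-\tau}\big)\le n^Ce^{-pn^{2/3}\tau},\qquad\Pr\big(|\xi|\le\tilde re^{-\tau}\big)\le n^Ce^{-qn^{2/3}\tau}.\tag{11}
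$$

*Consequently, for all $\gamma,\theta>0$,*

$$
E_{p/2}\big[|x|^\gamma\big]^{1/\gamma}\,E_{q/2}\big[|\xi|^\theta\big]^{1/\theta}\ge c(p,q)\,n-Cn^{1/3}\ln n.\tag{12}
$$

Lemma 3 requires $L^1$ bounds, whereas we only control $\|f\|_p$ and $\|\tilde f\|_q$. The following lemma supplies them, at the price of narrowing the strip by a bounded amount.

**Lemma 4.** *There is a constant $g>0$ such that, if $\|f\|_p=\|\tilde f\|_q=1$, then*

$$
L:=\max\big(\|e^{-gs}f\|_1,\ \|e^{-gs}\tilde f\|_1\big)\le n^C.
$$

*Proof.* Let $\vartheta=1-\frac12\min(p,q)\in(0,1)$. We first claim that, for $\lambda\ge1$,

$$
f\le Ae^{\lambda s}\quad\Longrightarrow\quad\|e^{-\vartheta\lambda s}f\|_1\le CA^\vartheta,\tag{13}
$$

and likewise for $\tilde f$. A translation reduces this to $A=1$. The half-line $s<0$ then contributes at most $1/(1-\vartheta)$. For $s>0$ we have $f\le1+f^pe^{\vartheta\lambda s}$, because $\vartheta\ge\max(1-p,0)$. This half-line contributes at most $1/\vartheta+1$, which proves (13).

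Next we show that $L$ is finite for a suitable $g$. Put $a_0=\frac12\min(a,\frac12)$ and $b_0=\frac12\min(b,\frac12)$. Then $e^{na_0s}\|u(s)\|$ is integrable. On $s<0$ this follows from $u\in L^2$. On $s>0$ it follows from Hölder's inequality: directly if $p\ge1$, and if $p<1$ in the form

$$
\int e^{ns/2}\|u\|\,ds\le\Big(\int\|u\|^2ds\Big)^{\frac{1-p}{2-p}}\Big(\int f^p\,ds\Big)^{\frac1{2-p}}.
$$

The same is true of $e^{nb_0s}\|v(s)\|$.

Take $\mathcal Q=[a_0,a]\times[b_0,b]$, $g_0=n(a-a_0)$ and $\tilde g_0=n(b-b_0)$. Suppose that $e^{-g_js}f$ and $e^{-\tilde g_js}\tilde f$ are integrable. Apply (9) with parameters $(a-g_j/n,\ b-\tilde g_j/n)$ and $h=h_0$, and then apply (13). This gives integrability for

$$
g_{j+1}=\vartheta(g_j+h_0),\qquad\tilde g_{j+1}=\vartheta(\tilde g_j+h_0).
$$

For large $n$, both sequences decrease to $g_*=\vartheta h_0/(1-\vartheta)$, so the parameters stay in $\mathcal Q$. It follows that $L<\infty$ for $g=2g_*$, where the half-line $s<0$ is again handled by $u,v\in L^2$.

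Finally, apply (9) with $(a',b')=(a-g/n,\ b-g/n)$ and $h=2h_0$. The corresponding numbers $\ell',\tilde\ell'$ are $O(\ln n)$, so both $f$ and $\tilde f$ are at most $n^CL\,e^{(g+2h_0)s}$. Since $\vartheta(g+2h_0)=g$, (13) gives $L\le C(n^CL)^\vartheta$. As $L$ is finite and $\vartheta<1$, the lemma follows. ∎

*Proof of Theorem 1.* Multiplying $\psi$ by a constant and dilating it multiplies $\|f\|_p$ and $\|\tilde f\|_q$ by $\lambda\mu^{-na}$ and $\lambda\mu^{nb}$, with arbitrary $\lambda,\mu>0$. The statement is invariant under these operations, so we may assume that both norms equal one.

Lemma 4 and (9), with parameters $(a',b')$, give

$$
f(s)\le n^Ce^{(h+g)(s-\ell')},\qquad\tilde f(s)\le n^Ce^{(h+g)(s-\tilde\ell')}\qquad(h_0\le h\le n^{2/3}).\tag{14}
$$

Since $J$ is smooth, Lemma 2(a) and (10) give $\ell'+\tilde\ell'=\ln\big(c(p,q)n\big)+O(1/n)$. Take $r=e^{\ell'}$, $\tilde r=e^{\tilde\ell'}$ and $h=n^{2/3}$. Integrating $f^p$ and $\tilde f^q$ yields (11). It follows that

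$$
E_{p/2}\big[(\ell'-\ln|x|)_+\big]\le\int_0^\infty\min\big(1,\,n^Ce^{-pn^{2/3}\tau}\big)\,d\tau\le Cn^{-2/3}\ln n,\tag{15}
$$

and similarly for $\xi$. Jensen's inequality $E[|x|^\gamma]^{1/\gamma}\ge\exp E[\ln|x|]$ now gives (12). ∎

### 3.2. Asymptotically optimal wave functions

The functions $F$ and $\tilde F$ do not decay on their boundary lines, so they must be damped. We do this with a common factor, which preserves (6).

**Theorem 2.** *Let $0<p,q<2$ and $\gamma,\theta>0$. For all large $n$, there is a real radial wave function for which*

$$
E_{p/2}\big[|x|^\gamma\big]^{1/\gamma}\,E_{q/2}\big[|\xi|^\theta\big]^{1/\theta}\le c(p,q)\,n+Cn^{1/3},
$$

*where $C$ depends only on $p,q,\gamma,\theta$.*

*Proof.* Fix a smooth function $\chi\ge0$ with support in $[0,1]$ and integral one. Its transform $D(\eta)=\int\chi(t)e^{\eta t}dt$ is entire, and $|D(\eta)|\le C_N(1+|\eta|)^{-N}$ for $\operatorname{Re}\eta\le1$ and every $N$. With $h=n^{2/3}$, define

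$$
P(z)=D\Big(\frac{z-na}h\Big)+D\Big(\frac{-z-nb}h\Big),\qquad U(z)=F(z)P(z),\qquad V(z)=\tilde F(z)P(-z).
$$

By Lemma 2, $U$ decreases rapidly on vertical lines, uniformly in $0\le\operatorname{Re}z\le na+h$. The same holds for $V$, with $b$ in place of $a$. By (6), the pair satisfies (4) with $k=0$. So $U$ and $V$, multiplied by the constant unit spherical harmonic, come from a radial $\psi\in L^2$ and its Fourier transform. The function $\psi$ is real, because $U(\bar z)=\overline{U(z)}$. The construction is symmetric in the two variables, so it suffices to study the position.

Put $G(\eta)=e^{-\ell h\eta}U(na+h\eta)$ and $s=\ell+\sigma/h$. Shifting the line of Fourier inversion gives

$$
\Phi(\sigma):=h^{-1}e^{nas}u(s)=\frac1{2\pi}\int G(iy)\,e^{-iy\sigma}\,dy.
$$

Since $h^3=n^2$, Lemma 2 gives, for $|x|\le1$,

$$
|G(x+iy)|\le C_N\,(1+|y|)^{-N}\,(1+y^2/h)^{Ch|x|}.
$$

We use this bound in two ways.

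First, the last factor is at most $e^{C|x|y^2}$, so it is bounded on the disc of centre $iy_0$ and radius $1/(1+y_0^2)$, uniformly in $y_0$. By Cauchy's estimates, all derivatives of $G$ decrease rapidly on the imaginary axis, uniformly in $n$. Hence $|\Phi(\sigma)|\le C_M(1+|\sigma|)^{-M}$ for every $M$.

Second, for fixed $\kappa>0$, the integral of $|G|$ on the lines $x=\pm\kappa/h$ is bounded uniformly in $n$. Hence $|\Phi(\sigma)|\le C_\kappa e^{-\kappa|\sigma|/h}$.

Taking the geometric mean of these two estimates, with $M$ and $\kappa$ large, we obtain

$$
\int|\sigma|\,e^{\gamma|\sigma|/h}\,|\Phi(\sigma)|^p\,d\sigma\le C.
$$

On the other hand, $\int\Phi=G(0)=P(na)\ge1$. By the Cauchy–Schwarz inequality,

$$
1\le\int|\Phi|^p\int|\Phi|^{2-p}\le C\int|\Phi|^p.
$$

Therefore

$$
E_{p/2}\big[|x|^\gamma\big]=e^{\gamma\ell}\,\frac{\int e^{\gamma\sigma/h}|\Phi|^p\,d\sigma}{\int|\Phi|^p\,d\sigma}\le e^{\gamma\ell}\Big(1+\frac Ch\Big).
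$$

The product in the theorem is thus at most $e^{\ell+\tilde\ell}(1+C/h)$. We conclude by Lemma 2(a) and (10). ∎

### 3.3. The remaining orders

#### 3.3.1. Case of an ordinary momentum variance

Let $j_n$ be the first positive zero of the Bessel function $J_{n/2-1}$, so that $j_n^2$ is the lowest Dirichlet eigenvalue of the unit ball. It is known to give the optimal constant when the position spread is measured by the radius of the support [14]. It turns out that every escort of order below one has almost the same effect.

**Proposition 1.** *Let $0<p<2$ and let $n$ be large enough. Whether or not the densities are averaged over spheres,*

$$
\frac{j_n}{2\pi}-C\ln n\le\inf\Delta_{p,2}\le\frac{j_n}{2\pi}.
$$

*Proof.* The Dirichlet ground state of the unit ball gives the upper bound.

For the lower bound, take $\|\psi\|_2=1$, dilate so that $E_{p/2}[|x|^2]=1$, and put $\phi=\sqrt\rho$. This function is the norm of $\psi(x)$ or, in the averaged case, the norm of $O\mapsto\psi(Ox)$ in $L^2(O(n);\mathcal K)$. In both cases $\|\nabla\phi\|_2\le\|\nabla\psi\|_2=2\pi\Delta_{p,2}$.

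Let $v_n$ be the volume of the unit ball and $a=1/p-1/2$. By Markov's inequality, the ball $|x|^2\le1+1/n$ has escort probability at least $1/(n+1)$. Hölder's inequality on this ball gives

$$
\|\phi\|_p\le(n+1)^{1/p}(\sqrt e\,v_n)^a.
$$

For $r>1$, choose $t=\|\phi\|_p(v_nr^n)^{-1/p}$. The set $\{\phi>t\}$ has volume at most $v_nr^n$, and

$$
\|\min(\phi,t)\|_2\le t^{1-p/2}\|\phi\|_p^{p/2}\le(n+1)^{1/p}e^{a/2}r^{-na}.
$$

The right side is at most $1/n$ when $\ln r=Cn^{-1}\ln n$ with $C$ large enough. The Faber–Krahn inequality, applied to $(\phi-t)_+$, then gives $\|\nabla\phi\|_2\ge(1-1/n)\,j_n/r$. Since $j_n=O(n)$, the result follows. ∎

Recall that $j_n=n/2+1.8557\ldots(n/2)^{1/3}+O(1)$ [15, §10.21]. So the exponent $1/3$ in (2) cannot be lowered in general.

#### 3.3.2. Case of an order larger than one

**Proposition 2.** *If $\max(p,q)>2+4/n$, then $\mathcal C_n(p,q)=0$.*

*Proof.* By symmetry, let $p>2+4/n$. Fix $\delta>0$ and define $\phi_t$ by $\hat\phi_t(\xi)=e^{-\pi(1+it)|\xi|^2/\delta^2}$. Then

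$$
|\phi_t(x)|=\delta^n(1+t^2)^{-n/4}\,e^{-\pi\delta^2|x|^2/(1+t^2)},
$$

so that $\int(1+|x|^2)|\phi_t|^p\,dx=O(t^{n+2-np/2})$ as $t\to\infty$, for fixed $n$ and $\delta$. This tends to zero.

Take $\psi=e^{-\pi|x|^2}+\lambda_t\phi_t$, where $\lambda_t\to\infty$ slowly enough that $\lambda_t\phi_t$ still tends to zero in this weighted norm. Then $E_{p/2}[|x|^2]\to n/(2\pi p)$. Also $|\hat\psi|/\lambda_t\to e^{-\pi|\xi|^2/\delta^2}$, with Gaussian domination, so $E_{q/2}[|\xi|^2]\to n\delta^2/(2\pi q)$. Since $\delta$ is arbitrary, the infimum is zero. ∎

Theorems 1 and 2, the two propositions and Heisenberg's inequality together cover every pair of orders.

**Corollary 1.** *Formula (2) holds for all $0<p,q\le2$. If $\max(p,q)>2$, then $\mathcal C_n(p,q)=0$ for all large $n$.*

## 4. Entropic uncertainty relations associated with escort distributions

Let $H$ denote the Shannon entropy, and let $H_r[\rho]=(1-r)^{-1}\ln M_r[\rho]$ be the Rényi entropy. For $p,q\le2$, monotonicity in the order and [3, 4] bound each of the two sums below by $n\ln(e/2)$. For isotropic states and $p,q<2$, we obtain the optimal slopes. With $a,b$ as in section 3.1, put

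$$
K(a,b)=\int_0^\infty\Big(1-\frac{a+b}{ab\,t\,(\coth at+\coth bt)}\Big)\frac{e^{-t/2}}t\,dt.
$$

This number is positive, because $\coth t>1/t$.

**Theorem 3.** *Let $0<p,q<2$ and let $n$ be large enough. Every isotropic state whose two escorts exist and have finite second moments satisfies*

$$
H[\rho_{p/2}]+H[\hat\rho_{q/2}]\ge n\ln\big(2\pi e\,c(p,q)\big)-Cn^{1/3}\ln n,\tag{16}
$$

$$
H_{p/2}[\rho]+H_{q/2}[\hat\rho]\ge n\Big(\ln\frac e2+K(a,b)\Big)-C\ln n.\tag{17}
$$

*For the wave functions of Theorem 2, each left side exceeds the leading term on the right by at most $Cn^{1/3}$.*

*Proof.* We use $2\ln|S^{n-1}|=n\ln(2\pi e/n)+O(\ln n)$, and normalize as in the proof of Theorem 1. In polar coordinates,

$$
H[\rho_{p/2}]=\ln|S^{n-1}|+n\,E_{p/2}[s]-\int f^p\ln f^p\,ds.
$$

Bounding $\ln f$ by (14) with $h=h_0$, we see that this is at least

$$
\ln|S^{n-1}|+n\ell'+\big(n-p(h_0+g)\big)\,E_{p/2}[s-\ell']-C\ln n.
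$$

Together with (15) and the corresponding bounds for $\xi$, this proves (16). Its sharpness follows from Theorem 2 and the maximum entropy inequality $H\le\frac n2\ln(2\pi e\,E[|x|^2]/n)$.

For the Rényi entropies, polar coordinates give, in any normalization,

$$
H_{p/2}[\rho]+H_{q/2}[\hat\rho]=2\ln|S^{n-1}|+\frac{\ln\|f\|_p}a+\frac{\ln\|\tilde f\|_q}b-\Big(\frac1a+\frac1b\Big)\ln\|u\|_2.\tag{18}
$$

By (6), $F_\varepsilon(0)=\tilde F_\varepsilon(0)$. We add $a^{-1}\ln F_\varepsilon(0)$ and $b^{-1}\ln\tilde F_\varepsilon(0)$, computed from the definitions, and substitute (7). This gives

$$
\Big(\frac1a+\frac1b\Big)\ln F_\varepsilon(0)=-n\Big(\ln\frac n{4\pi}+K(a,b)\Big)+O(1),\tag{19}
$$

uniformly on $\mathcal Q$. In particular, replacing $(a,b)$ by $(a',b')$ changes $\ln F_\varepsilon(0)$ by $O(\ln n)$.

By Lemma 2(b), $|F_\varepsilon(iy)|\le F_\varepsilon(0)/(1+y^2/n^2)$. Lemma 4, the bound (8) with parameters $(a',b')$, and Plancherel's theorem then give $\|u\|_2\le n^CF(0)$ when $\|f\|_p=\|\tilde f\|_q=1$. Inserting this and (19) in (18) proves (17).

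For the functions of Theorem 2, the bounds on $\Phi$ give $\|f\|_p,\|\tilde f\|_q\le n^C$. For $|y|\le1$, Lemma 2(b) gives $|F(iy)|\ge F(0)/C$, while

$$
\operatorname{Re}P(iy)\ge\cos(1)\,P(0)\ge\cos(1)\,e^{-an^{1/3}}.
$$

Hence $\|u\|_2\ge F(0)\,e^{-Cn^{1/3}}$, and (18) and (19) give the last assertion. ∎

## 5. Conclusions

For isotropic states, we have determined the optimal Heisenberg inequality between two escort variances, to leading order in the dimension and for every pair of orders. It is trivial in high dimension when an order exceeds one, and it keeps the slope $1/4\pi$ when the larger order equals one. When both orders are below one, the slope is the Gamma quotient (3), which Gaussians do not reach.

We have not removed isotropy when both orders are below one. For arbitrary states without averaging, (1) and Theorem 2 only place the infimum between $n/4\pi$ and $c(p,q)\,n+O(n^{1/3})$. The obstacle lies in Lemma 3, which uses that $T(z)$ is a contraction for the $L^2$ norm on the sphere. It would be interesting to know whether non-radial states can do better; a related question for $p=q=1$ is raised in [12]. It also remains to identify the second term in (2) when $p,q<2$.
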